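\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\kelbow}{k^{\textnormal{elb}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Clusters Can the Elbow Method Select?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elbow method chooses the number of clusters in $k$-means by maximizing the second difference of the optimal cost. This choice is known to be strongly consistent, and we ask how large it can be. We determine its maximum over all sets of $n$ points in $\R^d$, up to absolute constants, for every $n$ and $d$. In fixed dimension the maximum has order $(\log n)^{(2d+2)/(d+2)}$. The upper bound holds for arbitrary distributions, with $1/n$ replaced by the mass of the smallest selected cluster. We also show that the largest number of clusters of equal mass that the method can return in $\R^d$ has order $d^2\log(d+1)$, however well separated the clusters are.
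\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Anyone who applies $k$-means clustering must decide how many clusters to look for. Let $\mu$ belong to the set $\Ptwo$ of probability measures on $\R^d$ with finite variance, and write $m_j=m_j(\mu)$ for the value of the problem
\begin{equation*}
\begin{cases}
\text{minimize}\qquad &\int_{\R^d}\min_{c\in S}|c-x|^2\,\mathrm{d}\mu(x)\\
\text{subject to}\qquad &S\subseteq\R^d\text{ and }1\le\#S\le j.
\end{cases}
\end{equation*}
The textbook advice, usually traced to Thorndike \cite{Thorndike}, is to plot $m_j$ against $j$ and to stop where the plot bends most sharply.

Jaffe \cite{Jaffe} formalized this advice as maximization of the second difference of $m_j$, and extended Pollard's consistency theorem \cite{Pollard} to the resulting procedure. In particular, if $\mu$ has infinite support and the maximizer is unique, then the number selected from independent samples is almost surely eventually equal to the number selected from $\mu$.

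Consistency leaves open which numbers can be selected. No upper limit is built into the definition, so the rule appears free to return anything from $2$ to $n$ on $n$ data points. One might also expect it to return $k$ when the data form $k$ very tight groups of the same size, at least if the groups are favorably placed. We show that both impressions are wrong, and we find the true limits.

Subsection~\ref{subsec:method} fixes the definitions, Subsection~\ref{subsec:results} states the results, and Subsection~\ref{subsec:lit} discusses earlier work. As in \cite{Jaffe}, every optimization problem is assumed to be solved exactly.

\subsection{The elbow method}\label{subsec:method}

We always assume that $\mu$ is not a point mass. Define the \emph{decrements} and the second differences of the cost by
\begin{equation*}
g_j:=m_j-m_{j+1}\quad(j\ge1),\qquad \Delta^2m_j:=g_{j-1}-g_j\quad(j\ge2).
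\end{equation*}
Since $g_j\to0$ and $\sum_{j\ge2}\Delta^2m_j=g_1>0$, the second differences attain a positive maximum. We call any maximizer an \emph{elbow} of $\mu$. The elbow method returns the smallest elbow $\kelbow(\mu)$, together with an optimal clustering into that many clusters. Our main object is
\begin{equation*}
K(n,d):=\max\left\{\kelbow\Big(\frac1n\sum_{i=1}^n\delta_{z_i}\Big): z_1,\ldots,z_n\in\R^d\text{ not all equal}\right\}.
\end{equation*}

\subsection{Statement of results}\label{subsec:results}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. In particular, no implied constant depends on the dimension. For $n\ge2$ and $d\ge1$, set
\begin{equation*}
H=H(n,d):=d^2(\log n)^{d/(d+2)},\qquad \Phi(n,d):=H\log\left(1+\frac nH\right).
\end{equation*}
The first result says that the method cannot select many clusters unless one of them is very small.

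\begin{theorem}\label{thm:upper}
Let $k$ be an elbow of $\mu\in\Ptwo$. Suppose that, in some optimal $k$-clustering of $\mu$, every cluster has mass at least $1/n$, where $n\ge2$ is real. Then $k\lesssim\Phi(n,d)$.
\end{theorem}

The hypothesis always holds for the empirical measure of $n$ points. The second result shows that the bound is then sharp throughout the range of parameters.

\begin{theorem}\label{thm:range}
For all integers $n\ge2$ and $d\ge1$, we have $K(n,d)\asymp\Phi(n,d)$. Moreover, there are $n$ points in $\R^d$ which take exactly $k\gtrsim\Phi(n,d)$ distinct values and whose only elbow is $k$.
\end{theorem}

The formula contains several regimes. We have $K(n,d)\asymp n$ when $n\le d^2\log(d+1)$, and $K(n,d)\asymp(d\log n)^2$ when $d^3\le n\le\exp(e^d)$. For all $n\ge d^3$, we have
\begin{equation*}
K(n,d)\asymp d^2(\log n)^{(2d+2)/(d+2)},
\end{equation*}
which is of order $(\log n)^{4/3}$ on the line and $(\log n)^{3/2}$ in the plane. Thus population elbows can be arbitrarily large, even on the line, but the convergence proved in \cite{Jaffe} is then necessarily slow. Indeed, no sample can have an elbow at $k$ unless its size satisfies $\log n\gtrsim(k/d^2)^{(d+2)/(2d+2)}$.

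For balanced clusters, additional data do not help at all.

\begin{theorem}\label{thm:equal}
There is an absolute constant $C$ with the following properties.
\begin{itemize}
\item[(i)] If $k$ is an elbow of $\mu\in\Ptwo$ and some optimal $k$-clustering has clusters of equal mass, then $k\le Cd^2\log(d+1)$. If $d=1$, then $k=2$.
\item[(ii)] If $2\le k\le C^{-1}d^2\log(d+1)$, then there are $k$ distinct points in $\R^d$ whose uniform distribution has $k$ as its only elbow.
\end{itemize}
\end{theorem}

Equivalently, the least dimension in which the method can return $k$ clusters of equal mass has order $\sqrt{k/\log k}$. Here is the consequence for the standard model of well-separated clusters.

\begin{corollary}\label{cor:mixture}
Let $\bar\mu_n$ be the empirical measure of the first $n$ terms of an IID sequence with law $\frac1k\sum_{i=1}^k\mathcal N(a_i,s^2I_d)$, where the means $a_i$ are distinct, and let $C$ be as in Theorem~\ref{thm:equal}.
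\begin{itemize}
\item[(i)] If $k>Cd^2\log(d+1)$, then for every choice of means and all sufficiently small $s$, almost surely $\kelbow(\bar\mu_n)<k$ for all large $n$.
\item[(ii)] If $2\le k\le C^{-1}d^2\log(d+1)$, then for some choice of means and all sufficiently small $s$, almost surely $\kelbow(\bar\mu_n)=k$ for all large $n$.
\end{itemize}
\end{corollary}

The hypothesis on cluster masses can also be traded for one on moments.

\begin{corollary}\label{cor:kurtosis}
If $X$ has law $\mu$ and $\E|X-\E X|^4\le\kappa(\E|X-\E X|^2)^2$, then every elbow $k$ of $\mu$ satisfies $k\lesssim d^2(\log(2d\kappa))^{(2d+2)/(d+2)}$.
\end{corollary}

Empirical measures of $n$ points satisfy this hypothesis with $\kappa=n$. By Theorem~\ref{thm:range}, the bound is therefore sharp for $\kappa\ge2d^3$.

Let us describe the proofs. If $k$ is an elbow, the decrements can never fall by more than $g_{k-1}$ in one step. A large first decrement must therefore be followed by many others of comparable size. But $\R^d$ has room for only about $d\log n$ of these, one for each direction and each scale of mass. This bounds $g_1/g_{k-1}$, and a packing argument gives Theorem~\ref{thm:upper}.

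The lower bounds take more work. We must control every second difference for a large configuration, whose optimal clusterings we cannot identify and whose cost need not be convex in $j$. We first construct a small set of outlying points, called a \emph{ramp}, whose contributions to the cost are known exactly and are finely spaced. We then show that adding a ramp to a suitable data set hides every bend in the plot except the last.

\subsection{Related literature}\label{subsec:lit}

The elbow method has often been criticized through examples. Schubert \cite{Schubert} tests many versions of it and finds that all of them fail on a planar data set with $25$ groups. Bhattacharyya, Kannan and Kumar \cite[Section~7]{BKK} exhibit a well-separated Gaussian mixture on which a version of the rule gives the wrong answer. These works concern particular configurations, whereas our upper bounds hold for all configurations. We know of no earlier bound on the range of the rule.

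Our results concern the rule of \cite{Jaffe}. They do not cover the gap statistic \cite{gap}, or normalized second differences such as the one whose null behavior is studied by P\'erez-Reche \cite{PR}.

The closest extremal result on the sequence $m_j$ is due to Bhattacharya, Freund and Jaiswal \cite{BFJ}. In fixed dimension, they show that order $j\log n$ centers are sufficient, and sometimes necessary, to reduce the cost to a small fixed fraction of $m_j$. Their examples place geometrically decreasing masses at geometrically increasing distances along rays, and our ramps have the same shape. The new point is that we prescribe every optimal value exactly. The corresponding tail $t^{-2}$ also underlies the inconsistency examples of Blanchard, Jaffe and Zhivotovskiy \cite{BJZ}, where very small clusters play a central role.

We borrow several other ideas. The division into shells in the proof of Theorem~\ref{thm:upper} resembles the exponential grids of \cite{HM}. The hiding of bends is a discrete and approximate form of regularization by infimal convolution \cite{LL}. Appendix~\ref{app:ray} combines a recursion like L\'evy's construction of Brownian motion with the classical use of a Diophantine condition to avoid resonances.

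\medskip

Section~\ref{sec:prelim} collects elementary facts about the cost. Section~\ref{sec:ramp} constructs ramps and analyzes their effect on the elbow plot, with some proofs postponed to the appendices. Section~\ref{sec:main} proves the results stated above. We have not tried to optimize constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Merging clusters}

A \emph{$j$-clustering} is a Borel partition of $\R^d$ into at most $j$ sets. Its cost is the integral of the squared distance from a point to the centroid of its cluster. The least cost is $m_j$, and it is attained \cite[Theorem~4.12]{GL}. If $g_{j-1}>0$, every optimal $j$-clustering has $j$ clusters of positive mass.

Uniting two clusters with masses $w,w'$ and centroids $c,c'$ raises the cost by Ward's \emph{merging cost} \cite{Ward}
\begin{equation*}
\frac{ww'}{w+w'}|c-c'|^2.
\end{equation*}
In an optimal $j$-clustering, all merging costs are at least $g_{j-1}$. We use the same term for pairs of weighted points.

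\begin{lemma}\label{lem:merge}
Suppose that points $c_1,\ldots,c_q$ with masses $w_i>0$ and centroid $\bar c$ have all merging costs at least $\gamma$. Then $\sum_iw_i|c_i-\bar c|^2\ge(q-1)\gamma$.
\end{lemma}

\begin{proof}
With $w=\sum_iw_i$, the left side equals
\begin{equation*}
\frac1w\sum_{i<i'}w_iw_{i'}|c_i-c_{i'}|^2\ge\frac\gamma w\sum_{i<i'}(w_i+w_{i'})=(q-1)\gamma.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:decrements}
We always have $g_j\le g_1$. If $\mu$ consists of exactly $k$ atoms, with all merging costs at least $\gamma$, then $g_j\ge\gamma$ for $j<k$, while $\Delta^2m_k\ge\gamma$ and $\Delta^2m_j=0$ for $j>k$.
\end{lemma}

\begin{proof}
If $g_j>0$, apply Lemma~\ref{lem:merge} to the centroids of an optimal $(j+1)$-clustering. Their variance is $m_1-m_{j+1}$, so $g_1+\cdots+g_j\ge jg_j$. The first claim follows by induction.

In the atomic case, let $j<k$. An optimal $j$-clustering has a cluster with $q\ge2$ atoms $c_i$, of total mass $w$ and centroid $\bar c$. Detaching the $i$th atom lowers the cost by $s_i=w_i|c_i-\bar c|^2/(1-w_i/w)$. Since $\sum_i(1-w_i/w)=q-1$, Lemma~\ref{lem:merge} gives $g_j\ge\max_is_i\ge\gamma$. The remaining claims follow because $g_j=0$ for $j\ge k$.
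\end{proof}

The first decrement controls the tails of $\mu$ in the following way.

\begin{lemma}\label{lem:tail}
Suppose that $\mu\in\Ptwo$ has mean zero, and let $X$ be the identity map on $(\R^d,\mu)$. Let $Z=\E[X\mid\mathcal G]$ for a $\sigma$-algebra $\mathcal G$ of Borel sets. Then $\E[|Z|;A]^2\le\pi d\,g_1\,\mu(A)$ for all $A\in\mathcal G$.
\end{lemma}

\begin{proof}
The clustering into a Borel set $B$ and its complement shows that $|\E[X;B]|^2\le g_1\mu(B)$. For $\theta\in\R^d$, apply this to the two sets $A\cap\{\pm\ip Z\theta>0\}$ to get $\E[|\ip Z\theta|;A]\le|\theta|\sqrt{2g_1\mu(A)}$. Averaging over a standard Gaussian $\theta$ gives $\sqrt{2/\pi}\,\E[|Z|;A]\le\sqrt{2d\,g_1\mu(A)}$.
\end{proof}

\subsection{Finite data sets}

When constructing data $z=(z_1,\ldots,z_n)$, we give each point mass $1$ instead of $1/n$. This multiplies every $m_j$ by $n$ and does not move the elbows. An \emph{atom} is a value of the data, weighted by its multiplicity. We allow any partition of $[n]:=\{1,\ldots,n\}$ as a clustering, which does not change $m_j$. For $A\subseteq[n]$, set
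\begin{equation*}
G^z(A):=\frac1{\#A}\Big|\sum_{i\in A}z_i\Big|^2,\qquad G^z(\varnothing):=0.
\end{equation*}
This is the amount saved by serving $A$ from its centroid instead of from the origin. Thus, for any point $c$ and any disjoint $A_1,\ldots,A_{j-1}\subseteq[n]$, we have
\begin{equation}\label{eqn:pinned}
m_j\le\sum_{i=1}^n|z_i-c|^2-\sum_{h=1}^{j-1}G^{z-c}(A_h).
\end{equation}
Equality holds if $A_0,\ldots,A_{j-1}$ is an optimal $j$-clustering and $c$ is the centroid of $A_0$.

Next let $B$ and $E$ be disjoint and not both empty, and suppose that $\ip{z_i}{z_{i'}}\le\eta$ for all $i\in B$ and $i'\in E$. Expanding the square gives
\begin{equation}\label{eqn:union}
G^z(B\cup E)\le\frac{\#B}{\#B+\#E}\,G^z(B)+\frac{\#E}{\#B+\#E}\,\big(G^z(E)+2\eta\,\#B\big).
\end{equation}

\section{Analysis of the elbow plot}\label{sec:ramp}

This section leads to Proposition~\ref{prop:hide}, which bounds the second differences of a data set containing a ramp.

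\subsection{Rays and ramps}

For a list $t=(t_1,\ldots,t_W)$ of positive numbers and an integer $a\ge0$, let $F(a)$ be the maximum of $\sum_BG^t(B)$ over families of at most $a$ disjoint subsets of $[W]$. This is the most that $a$ centers can save when there is already a center at the origin.

\begin{definition}
The list $t$ is a \emph{ray with steps} $\lambda_1,\ldots,\lambda_L>0$ if it takes exactly $L$ distinct values and, for every $a$, the number $F(a)$ is the sum of the $\min\{a,L\}$ largest steps.
\end{definition}

For example, the single number $\sqrt\lambda$ is a ray with one step $\lambda$. In any ray, the family of all $L$ atoms attains $F(L)$. Deleting one of its members, or uniting two, gives a competitor for $F(L-1)$. Hence each atom $B$ has $G^t(B)\ge\min_\ell\lambda_\ell$, and all merging costs of atoms are at least $\min_\ell\lambda_\ell$.

We need rays with $L$ prescribed steps and only $e^{O(L)}$ points. Neighboring atoms then interact by a fixed fraction of a step, which is much more than the precision we require. The remedy is to place steps of similar size far apart. For $\beta\ge1$, say that a sequence of positive numbers is \emph{$\beta$-scattered} if
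\begin{equation}\label{eqn:scattered}
\lambda_b\le\beta^{|a-b|}\min\{\lambda_a,|\lambda_a-\lambda_b|\}\qquad\text{for all }a\ne b.
\end{equation}

\begin{proposition}\label{prop:ray}
For every $\beta\ge1$ there is an integer $R\ge2$ such that every $\beta$-scattered sequence $\lambda_1,\ldots,\lambda_L$ is the sequence of steps of a ray with $R^{2L}$ points.
\end{proposition}

The proof is in Appendix~\ref{app:ray}. The next lemma, proved in Appendix~\ref{app:aux}, supplies scattered sequences with small gaps.

\begin{lemma}\label{lem:sigma}
For $2^h\le\ell<2^{h+1}$, set $\sigma_\ell:=2^h(1+\{\ell\sqrt2\})$, where braces denote the fractional part. Let $L+1\ge2$ be a power of two. Then $(\sigma_\ell+s)_{\ell\le L}$ is $252$-scattered for every $s\in[0,20]$. When $\sigma_1,\ldots,\sigma_L$ are sorted, consecutive values differ by at most $10$, the smallest is $\sqrt2$, and the largest is some $\sigma^*\in[L/2,2L]$.
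\end{lemma}

For the rest of this section, $n$ exceeds a large absolute constant and $D$ is an integer with $1\le D\le n^{1/2}$. All asymptotic notation is uniform in the other parameters. Let $R$ correspond to $\beta=252$. Take the largest $L$ such that $L+1$ is a power of two and
\begin{equation*}
W:=R^{2L}\le n^{1/100}.
\end{equation*}
Then $L\asymp\log n$. For $1\le r\le D$, Proposition~\ref{prop:ray} and Lemma~\ref{lem:sigma} provide a ray with $W$ points and steps
\begin{equation*}
D\sigma_\ell+20+10(D-r),\qquad 1\le\ell\le L.
\end{equation*}
For $D<r\le2D-1$, take the one-point ray with step $10(2D+1-r)$.

Place the $r$th ray on the $r$th positive coordinate axis of $\R^{2D-1}$. Label its points $(x_i)_{i\in I_r}$, where the $I_r$ are disjoint subsets of $[n]$. Put $I:=\bigcup_rI_r$, so that $\#I\le2DW$, and set $x_i:=0$ for $i\notin I$. We call $x=(x_1,\ldots,x_n)$ the \emph{ramp} with parameter $D$.

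Let $\Lambda$ be the set of all steps of all the rays. Its maximum is
\begin{equation*}
N:=D\sigma^*+10D+10\asymp D\log n.
\end{equation*}
The ramp has the following properties.
\begin{itemize}
\item[(R1)] We have $\Lambda\subseteq[20,N]$, and consecutive elements of $\Lambda\cup\{20\}$ differ by at most $10$.
\item[(R2)] For every $A\subseteq[n]$, we have $|\sum_{i\in A}x_i|^2\le\sum_r(N-10(r-1))\,\#(A\cap I_r)$.
\item[(R3)] An atom of a ray, with multiplicity $w$ and position $x_i$, has $w|x_i|^2\ge20$. Two atoms of the same ray have merging cost at least $20$.
\end{itemize}
For (R1), observe that the first $D$ rays contribute the progressions $D\sigma_\ell+\{20,30,\ldots,10D+10\}$. By Lemma~\ref{lem:sigma}, these leave no gap longer than $10$ between $\sqrt2D+20$ and $N$. This suffices if $D=1$. If $D\ge2$, the other rays contribute $20,30,\ldots,10D$, and $\sqrt2D+20\le10D+10$. For (R2), the axes are orthogonal, and every step of the $r$th ray is at most $N-10(r-1)$ because $N\ge20D$. Property (R3) follows from the remarks after the definition of a ray.

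\subsection{Hiding bends}

We now consider data $z_i=x_i+y_i$ in a Euclidean space containing the ramp. We assume that, for some $\tau\ge0$, the vectors $y_1,\ldots,y_n$ satisfy:
\begin{itemize}
\item[(Y1)] $G^y(A)\le N/30$ for all $A\subseteq[n]$, and $|y_i|\le\log n$ for all $i$;
\item[(Y2)] $|\ip{x_i}{y_{i'}}|\le n^{-1/10}$ for all $i,i'$;
\item[(Y3)] $|\ip{y_i}{y_{i'}}-\tau\mathbf 1\{i=i'\}|\le n^{-1/10}$ for all $i\in I$ and $i'\in[n]$.
\end{itemize}
The quantities $m_j$ and $g_j$ refer to $z$. An optimal clustering need not have a center at the origin, so we need a substitute. Set $\eta:=1/(10W)$, and note that $\eta\ge n^{-1/100}/10$.

\begin{definition}
A point $c$ is \emph{neutral for the $r$th ray} if $|c|^2\le\eta/4$, if $\ip c{z_i}\ge-\eta/4$ for all $i\in[n]$, and if $\ip c{z_i}\le\eta/4$ for all $i\in I_r$.
\end{definition}

For such $c$ and for $i\in I_r$, conditions (Y2) and (Y3) give
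\begin{equation}\label{eqn:gram}
\ip{z_i-c}{z_{i'}-c}-\ip{x_i}{x_{i'}}-\tau\mathbf 1\{i=i'\}\in
\begin{cases}
[-\eta,\eta]&\text{if }i'\in I_r,\\
(-\infty,\eta]&\text{if }i'\notin I_r.
\end{cases}
\end{equation}
Whenever $c$ is the centroid of $(z_i)_{i\in A}$, we write $c=c'+c''$, where $c'$ and $c''$ are the centroids of $(x_i)_{i\in A}$ and $(y_i)_{i\in A}$.

\begin{lemma}\label{lem:large}
If $\#A\ge n^{3/4}$, then the centroid of $A$ is neutral for every ray.
\end{lemma}

\begin{proof}
By (R2) and (Y1), both $|c'|^2$ and $|c''|^2$ are at most $N/\#A\le n^{-1/5}$. Hence $|c|\le2n^{-1/10}$ and $|\ip c{y_i}|\le2n^{-1/10}\log n$. By (Y2), we have $|\ip{c''}{x_i}|\le n^{-1/10}$. Finally, each $x_i$ has $|x_i|^2\le N$ and is orthogonal to all but at most $W$ of the $x_{i'}$, so $|\ip{c'}{x_i}|\le NW/\#A\le n^{-1/5}$. All of these bounds are $o(\eta)$.
\end{proof}

Next we show that the steps of the ramp reach as high as the decrements of the data.

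\begin{lemma}\label{lem:top}
We have $g_j\le N+\tau+1$ for all $j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decrements}, it suffices to treat $j=1$. Let $A_0,A_1$ be an optimal $2$-clustering with $\#A_0\ge n/2$. Let $c$ be the centroid of $A_0$, which is neutral for every ray, and write $G=G^{z-c}$. Put $B=A_1\cap I$ and $E=A_1\setminus I$. By \eqref{eqn:pinned}, \eqref{eqn:union} and \eqref{eqn:gram},
\begin{equation*}
g_1\le G(A_1)\le\max\{G(B),\,G(E)+2\eta\,\#B\}.
\end{equation*}
We have $n|c''|^2\le N/15$ by (Y1), and $n|c'|^2\le4N\#I/n=o(N)$ by (R2). Therefore
\begin{equation*}
G(E)\le2G^y(E)+4n|c'|^2+4n|c''|^2\le N/3+o(N).
\end{equation*}
Also $2\eta\,\#B\le D=o(N)$, so the second term of the maximum is at most $N$.

For the first term, we may assume that $b:=\#B>0$. Put $b_r=\#(B\cap I_r)$ and $\rho=\sum_r(r-1)b_r/b$. Since $b_r\le W$, we have
\begin{equation*}
b^2=\sum_rb_r^2+2\sum_{r'<r}b_{r'}b_r\le Wb(1+2\rho).
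\end{equation*}
Now \eqref{eqn:gram} and (R2) give
\begin{equation*}
G(B)\le G^x(B)+\tau+\eta b\le N-10\rho+\tau+\frac{1+2\rho}{10}\le N+\tau+1.\qedhere
\end{equation*}
\end{proof}

The errors in \eqref{eqn:gram} may be large when summed over the whole ramp. The following proof avoids this difficulty by treating one ray at a time.

\begin{proposition}\label{prop:hide}
Let $j\ge2$. Suppose that, for each ray, some optimal $j$-clustering has a cluster whose centroid is neutral for that ray. Then
\begin{equation*}
g_{j-1}\le\max\{g_j+12,\ \tau+31\}.
\end{equation*}
\end{proposition}

\begin{proof}
Fix $r$, and let $A_0,\ldots,A_{j-1}$ be an optimal clustering such that the centroid $c$ of $A_0$ is neutral for the $r$th ray. Write $G=G^{z-c}$ and $T=\sum_i|z_i-c|^2$. For non-empty $B\subseteq I_r$ and for $E\subseteq[n]\setminus I_r$, it follows from \eqref{eqn:gram} and \eqref{eqn:union} that
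\begin{equation}\label{eqn:decouple}
|G(B)-G^x(B)-\tau|\le\eta\,\#B,\qquad G(B\cup E)\le\max\{G(B),G(E)\}+2\eta\,\#B.
\end{equation}

Let $F_\tau(a)$ be the maximum of $\sum_B(G^x(B)+\tau)$ over families of at most $a$ disjoint non-empty subsets of $I_r$. Splitting a set or adding a set never decreases $\sum_BG^x(B)$. Hence $F_\tau(a)=F(a)+\tau\min\{a,\#I_r\}$, where $F$ is the function associated with the $r$th ray. In particular, $F_\tau$ is concave, and $\lambda+\tau$ is one of its increments for each step $\lambda$ of this ray.

For each $h\ge1$, replace $A_h$ by $A_h\cap I_r$ if $G(A_h\cap I_r)>G(A_h\setminus I_r)$, and by $A_h\setminus I_r$ otherwise. Let $a$ be the number of sets of the first kind, and let $U$ be the sum of $G$ over the $j-1-a$ sets of the second kind. Since $\eta\,\#I_r\le1/10$, the equality case of \eqref{eqn:pinned} and \eqref{eqn:decouple} give
\begin{equation*}
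m_j\ge T-U-F_\tau(a)-3/10.
\end{equation*}
On the other hand, for any $a'\ge0$ we can combine the sets of the second kind with a family attaining $F_\tau(a')$. Then \eqref{eqn:pinned} and \eqref{eqn:decouple} give
\begin{equation*}
m_{j-a+a'}\le T-U-F_\tau(a')+1/10.
\end{equation*}
Taking $a'=a\pm1$, we obtain
\begin{equation*}
g_j\ge F_\tau(a+1)-F_\tau(a)-1\qquad\text{and, if }a\ge1,\qquad g_{j-1}\le F_\tau(a)-F_\tau(a-1)+1.
\end{equation*}
By concavity, no increment of $F_\tau$ lies strictly between $g_j+1$ and $g_{j-1}-1$.

Since $r$ was arbitrary, the interval $(g_j+1,g_{j-1}-1)$ contains no point of $\Lambda+\tau$. Its right endpoint is at most $N+\tau$, by Lemma~\ref{lem:top}. Therefore (R1) gives $g_{j-1}-1\le\max\{g_j+1,\tau+20\}+10$, as required.
\end{proof}

\section{Extremal results}\label{sec:main}

Subsection~\ref{subsec:upper} proves the upper bounds, using only Section~\ref{sec:prelim}. Subsections~\ref{subsec:lower} and~\ref{subsec:equal} obtain the lower bounds from Proposition~\ref{prop:hide}, with two different choices of $y$.

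\subsection{Upper bounds for general distributions}\label{subsec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\mu$ has mean zero. Put $\gamma:=g_{k-1}$. Since $k$ is an elbow, we have $\gamma\ge\Delta^2m_k>0$ and $\Delta^2m_j\le\gamma$ for all $j$. Hence $g_j\ge g_1-(j-1)\gamma$ for all $j$. The case $j=k-1$ gives
\begin{equation}\label{eqn:g1}
g_1\le(k-1)\gamma,
\end{equation}
and it follows that
\begin{equation}\label{eqn:variance}
m_1-m_k=\sum_{j<k}g_j\ge\sum_{j\ge1}\big(g_1-(j-1)\gamma\big)_+\ge\frac{g_1^2}{2\gamma}.
\end{equation}

Let the clusters have masses $w_i\ge1/n$ and centroids $c_i$, ordered so that $|c_1|\ge\cdots\ge|c_k|$. Put $T_i=w_1+\cdots+w_i$. Apply Lemma~\ref{lem:tail} with the $\sigma$-algebra generated by the clusters and with $A$ the union of the first $i$ of them. This gives $|c_i|^2\le\pi d\,g_1/T_i$, so
\begin{equation*}
m_1-m_k=\sum_iw_i|c_i|^2\le\pi d\,g_1\sum_i\frac{w_i}{T_i}\le\pi d\,g_1(1+\log n).
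\end{equation*}
Comparing with \eqref{eqn:variance} yields $g_1\le2\pi d(1+\log n)\gamma$. Therefore
\begin{equation*}
|c_i|^2\le\frac{M\gamma}{T_i},\qquad\text{where }M:=2\pi^2d^2(1+\log n).
\end{equation*}

For an integer $s\ge0$, consider the indices with $2^{-s-1}<T_i\le2^{-s}$, and suppose that there are $q\ge1$ of them. Their total mass is at most $2^{-s}$, so $q\le n2^{-s}$. Their centroids lie in the ball of radius $\rho=(2^{s+1}M\gamma)^{1/2}$ about the origin, and their merging costs are at least $\gamma$. Lemma~\ref{lem:merge} gives $(q-1)\gamma\le2^{-s}\rho^2=2M\gamma$. In particular, $\varepsilon:=\sqrt{q/(2M)}\le2$.

At least $q/2$ of these indices have $w_i\le2^{1-s}/q$, and any two such indices satisfy
\begin{equation*}
|c_i-c_{i'}|^2\ge\gamma\Big(\frac1{w_i}+\frac1{w_{i'}}\Big)\ge2^sq\gamma=\varepsilon^2\rho^2.
\end{equation*}
Comparing volumes gives $q/2\le(1+2/\varepsilon)^d\le(4/\varepsilon)^d$. This rearranges to $q\le2(16M)^{d/(d+2)}\lesssim H$. Summing over $s$, we conclude that
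\begin{equation*}
k\lesssim\sum_{s\ge0}\min\{H,n2^{-s}\}\lesssim H\log\Big(1+\frac nH\Big).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kurtosis}]
Normalize so that $\E X=0$ and $\E|X|^2=1$, and keep the notation above. H\"older's inequality gives $(\E|X|)^2\ge1/\kappa$, so $g_1\ge1/(\pi d\kappa)$ by Lemma~\ref{lem:tail}. Let $w=\min_iw_i$. Jensen's inequality gives $|c_i|^2\le\sqrt{\kappa/w}$ for all $i$. Merging the lightest cluster with any other thus shows that $\gamma\le4\sqrt{\kappa w}$. Together with \eqref{eqn:g1}, these bounds give $1/w\le16\pi^2d^2k^2\kappa^3$. Theorem~\ref{thm:upper} now yields
\begin{equation*}
k\lesssim d^2\big(\log(2dk\kappa)\big)^{(2d+2)/(d+2)}.
\end{equation*}
The exponent is less than $2$, so this forces $\log k\lesssim\log(2d\kappa)$. Substituting back finishes the proof.
\end{proof}

\subsection{Lower bounds for finite data sets}\label{subsec:lower}

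The preceding proof suggests filling each scale of mass with about $H$ separated atoms. We use the following configuration, constructed in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:packing}
For integers $d\ge1$ and $q\ge d^2$, there are $u_1,\ldots,u_q\in\R^d$ with $1/20\le|u_i|\le1$, with $|u_i-u_{i'}|\ge q^{-1/d}/40$ for $i\ne i'$, and with
\begin{equation*}
\Big|\sum_{i\in A}u_i\Big|^2\le\frac{50}{d}\,(\#A)^{3/2}q^{1/2}\qquad\text{for all }A\subseteq[q].
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, note that $\Phi(n,d)\le n$ and that data with two distinct values have $2$ as their only elbow. So we may assume that $n$ is large.

We may also assume that $H\le n$, and hence that $d\le n^{1/2}$. Otherwise, work in a subspace of the largest dimension $d_0$ with $H(n,d_0)\le n$. Then $d_0+1>\sqrt{n/\log n}$, so $H(n,d_0)\asymp H(n,d_0+1)>n$ and $\Phi(n,d_0)\asymp n$.

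\emph{Construction.} We use a ramp with parameter $D$ in $\R^d$, a subspace of dimension $d'$, and a base multiplicity $v$, chosen as follows.
\begin{itemize}
\item[(a)] If $d\le n^{1/10}$, take $D=\lceil d/2\rceil$, $d'=d$ and $v=\lceil n^{1/2}\rceil$.
\item[(b)] If $d>n^{1/10}$, take $D=d'=\lfloor d/3\rfloor$ and $v=1$, with the subspace orthogonal to the ramp.
\end{itemize}
In both cases $N\asymp d\log n$. Let $\varepsilon\le1/1600$ be a small absolute constant, and set
\begin{equation*}
q:=\lfloor\varepsilon H\rfloor,\qquad\gamma:=10^5q^{2/d'}.
\end{equation*}
For large $n$ we have $q\ge d^2$. Moreover,
\begin{equation}\label{eqn:gamma}
\gamma\lesssim\log n,\qquad\gamma q/d'\lesssim\varepsilon d\log n,
\end{equation}
with implied constants independent of $\varepsilon$. In case (a) this follows from $H^{1+2/d}=d^{2+4/d}\log n$, and in case (b) it follows from $q^{2/d'}\le2$.

Take $u_1,\ldots,u_q$ in the chosen subspace as in Lemma~\ref{lem:packing}. Let $S$ be the largest integer with $1600^Sqv\le n$. Then $S\gtrsim\log(1+n/H)$, because $qv\le n^{3/4}$ in case (a) and $n/q\ge1600n/H$ in case (b). For $0\le s<S$, put $v_s:=1600^sv$, and let \emph{level $s$} consist of the points
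\begin{equation*}
\sqrt{\gamma/v_s}\,u_1,\ \ldots,\ \sqrt{\gamma/v_s}\,u_q,\qquad\text{each repeated }v_s\text{ times}.
\end{equation*}
The levels contain at most $n/1599$ points in total. Label these as $y_i$ with indices outside $I$, and set all other $y_i$ to zero. At least $n/2$ of the points $z_i=x_i+y_i$ are then at the origin.

\emph{Conditions \textnormal{(Y1)--(Y3)} hold with $\tau=0$.} Let $A\subseteq[n]$ have $a\ge1$ elements, of which $a_s$ belong to level $s$. That level has $n_s=qv_s$ points and is a union of $v_s$ scaled copies of $\{u_1,\ldots,u_q\}$. Apply Lemma~\ref{lem:packing} to each copy and use the concavity of $t\mapsto t^{3/4}$ to get
\begin{equation*}
\Big|\sum_{i\in A}y_i\Big|\le\sqrt{\frac{50\gamma q}{d'}}\sum_sa_s^{3/4}n_s^{-1/4}\le3\sqrt{\frac{50\gamma qa}{d'}}.
\end{equation*}
In the last step we used $a_s\le\min\{a,n_s\}$ and summed two geometric series. By \eqref{eqn:gamma}, a sufficiently small $\varepsilon$ makes $G^y(A)\le N/30$. Also $|y_i|\le\sqrt\gamma\le\log n$, which completes (Y1). Condition (Y2) is trivial in case (b). In case (a), we have $|x_i||y_{i'}|\le\sqrt{N\gamma/v}\lesssim n^{-1/5}\log n$. Condition (Y3) holds because $y_i=0$ for $i\in I$.

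\emph{All merging costs of atoms are at least $19$.} Two atoms of the same level have merging cost at least $\gamma q^{-2/d'}/3200>31$. Atoms of levels $s<s'$ are at distance at least $\sqrt{\gamma/v_s}/40$, so their merging cost is at least $\gamma/3200>31$. Merging an atom of a level with the origin costs at least $\gamma/800$. By (R3), merging an atom of a ray with the origin costs at least $20/(1+2W/n)$, and merging two atoms of one ray costs at least $20$.

The remaining pairs consist of an atom $z$ of a ray and an atom $z'$ of another ray or of a level. Their multiplicities satisfy $w\le W$, $w|z|^2\ge20$ and $w'|z'|^2\ge20$. So (Y2) gives
\begin{equation*}
\frac{ww'}{w+w'}|z-z'|^2\ge20-2Wn^{-1/10}\ge19.
\end{equation*}
In particular, all of these atoms are distinct, and their number $k$ satisfies $k\ge qS\gtrsim\Phi(n,d)$.

\emph{Conclusion.} Lemma~\ref{lem:decrements} gives $\Delta^2m_k\ge19$ and $g_j\ge19$ for $j<k$. For $2\le j<k$, choose an optimal $j$-clustering that does not separate equal points. The cluster containing the origin has at least $n/2$ points, so Lemma~\ref{lem:large} and Proposition~\ref{prop:hide} apply. They give $g_{j-1}\le\max\{g_j+12,31\}=g_j+12$. Thus $\Delta^2m_j\le12$ for every $j\ne k$, and $k$ is the only elbow.
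\end{proof}

\subsection{Clusters of equal mass}\label{subsec:equal}

With equal masses we can no longer place a heavy atom at the origin. Instead we separate all the points by nearly orthogonal displacements, and we find neutral centroids by averaging.

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
For (i), apply Theorem~\ref{thm:upper} with $n=k$. It gives $k/H\lesssim\log(1+k/H)$, so $k\lesssim H\lesssim d^2\log k$. Hence $k\lesssim d^2\log(d+1)$.

If $d=1$, let $h>0$ be the least distance between centroids. Then $g_{k-1}\le h^2/(2k)$, so \eqref{eqn:g1} gives $g_1<h^2/2$. The leftmost centroid is at distance at least $kh/2$ from the mean of the others. Splitting its cluster from the rest shows that $g_1\ge(k-1)h^2/4$, and therefore $k=2$.

For (ii), if $k\le d+1$ we use a regular simplex, for which $g_1=\cdots=g_{k-1}$. If $k>d+1$, the hypothesis gives $k/\log k\le d^2/C$. So it suffices to find, for every $n\ge2$, a set of $n$ distinct points in dimension $O(\sqrt{n/\log n})$ whose only elbow is $n$. The simplex handles bounded $n$, so we assume that $n$ is large.

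\emph{Construction.} Take the ramp with parameter $D=\lceil C_1\sqrt{n/\log n}\,\rceil$, where $C_1$ is a large absolute constant. In an orthogonal copy of $\R^D$, choose $y_1,\ldots,y_n$ independently and uniformly from $\{\pm\sqrt{40/D}\}^D$. By Lemma~\ref{lem:random} in Appendix~\ref{app:aux} and Hoeffding's inequality, there is an outcome with
\begin{equation}\label{eqn:tags}
G^y(A)\le1600\,n/D\quad\text{for all }A,\qquad|\ip{y_i}{y_{i'}}|\le n^{-1/5}\quad\text{for all }i\ne i'.
\end{equation}
Since $n/D\le C_1^{-2}D\log n$, conditions (Y1)--(Y3) hold with $\tau=40$ if $C_1$ is large enough. The points $z_i=x_i+y_i$ lie in $\R^{3D-1}$, and their merging costs are at least $\frac12|y_i-y_{i'}|^2\ge39$. By Lemma~\ref{lem:decrements}, we have $g_j\ge39$ for $j<n$ and $\Delta^2m_n\ge39$. It remains to show that $\Delta^2m_j<39$ for $2\le j<n$. Fix an optimal $j$-clustering.

\emph{The case $j\ge n^{9/10}$.} At least $j/2$ clusters have at most $2n^{1/10}$ points, and at most $\#I=o(j)$ clusters meet $I$. So there are two clusters $A,A'$ that avoid $I$ and have at most $2n^{1/10}$ points each. By \eqref{eqn:tags}, each of $G^z(A)$, $G^z(A')$ and $G^z(A\cup A')$ is $40+o(1)$. Hence
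\begin{equation*}
g_{j-1}\le G^z(A)+G^z(A')-G^z(A\cup A')\le41,
\end{equation*}
and $\Delta^2m_j\le2$.

\emph{The case $j<n^{9/10}$.} Fix $r$. We claim that some cluster has a centroid which is neutral for the $r$th ray. By Lemma~\ref{lem:large}, we may assume that every cluster has fewer than $n^{3/4}$ points. Discard the clusters that meet $I_r$ and those with fewer than $n^{1/10}/4$ points. This removes at most $Wn^{3/4}+n/4\le n/2$ points. So some remaining cluster $A$ satisfies
\begin{equation*}
\frac{\#(A\cap I)}{\#A}\le\frac{2\,\#I}n\le\frac{4DW}n.
\end{equation*}
Let $c=c'+c''$ be its centroid. By (R2) and $ND=O(n)$, we have
\begin{equation*}
|c'|^2\le\frac{N\,\#(A\cap I)}{(\#A)^2}\le\frac{16NDW}{n^{11/10}}=O(n^{-9/100}).
\end{equation*}
All coordinates of the ramp are non-negative, so $\ip{c'}{x_i}\ge0$ for all $i$. Equality holds for $i\in I_r$, because $A$ avoids $I_r$. Next, \eqref{eqn:tags} gives $|\ip{c''}{y_i}|\le40/\#A+n^{-1/5}=O(n^{-1/10})$ for all $i$. Averaging over $i\in A$ gives the same bound for $|c''|^2$. These errors are all $o(\eta)$, and $\ip c{z_i}=\ip{c'}{x_i}+\ip{c''}{y_i}$. This proves the claim.

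Proposition~\ref{prop:hide} now gives $g_{j-1}\le\max\{g_j+12,71\}$. Since $g_j\ge39$, we obtain $\Delta^2m_j\le32$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
Let $\nu$ be uniform on the means, and let $\mathcal W_2$ denote the quadratic Wasserstein distance. Distance to a set is $1$-Lipschitz, so
\begin{equation*}
\Big|\sqrt{m_j(\nu')}-\sqrt{m_j(\nu)}\Big|\le\mathcal W_2(\nu',\nu)
\end{equation*}
for all $j$ and all $\nu'\in\Ptwo$. Thus $\Delta^2m_j(\nu')\to\Delta^2m_j(\nu)$ uniformly in $j$ as $\mathcal W_2(\nu',\nu)\to0$.

We have $\Delta^2m_j(\nu)=0$ for $j>k$. In (i), Theorem~\ref{thm:equal}(i) shows that $k$ is not an elbow of $\nu$, so $\kelbow<k$ on a neighborhood of $\nu$. In (ii), choose the means by Theorem~\ref{thm:equal}(ii), so that $\kelbow=k$ on a neighborhood of $\nu$. The mixture is within distance $s\sqrt d$ of $\nu$, and $\bar\mu_n$ converges to the mixture in $\mathcal W_2$ almost surely. Both claims follow.
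\end{proof}

\appendix

\section{Auxiliary Results}\label{app:aux}

The arguments in this appendix use standard tools from Diophantine approximation and high-dimensional probability.

\begin{proof}[Proof of Lemma~\ref{lem:sigma}]
We have $\max\{1,\ell/2\}\le\sigma_\ell\le2\ell$, as well as $\sigma_1=\sqrt2$ and $\sigma_\ell\ge2$ for $\ell\ge2$. This gives the claims about the extreme values. Write $\|\cdot\|$ for distance to the nearest integer. We use the bound $\|t\sqrt2\|\ge1/(3t)$ for integers $t\ge1$, which follows from $|2t^2-p^2|\ge1$ for integers $p$.

Let $a\ne b$ and $t=|a-b|$. Then $\sigma_b\le4(b/a)\sigma_a\le8t\sigma_a$. If $a$ and $b$ lie in the same block $[2^h,2^{h+1})$, then $|\sigma_a-\sigma_b|\ge2^h\|t\sqrt2\|$. If $a$ lies in this block and $b$ in the next, then
\begin{equation*}
\sigma_b-\sigma_a\ge2^h\big(1+\{b\sqrt2\}-\{a\sqrt2\}\big)\ge2^h\|t\sqrt2\|,
\end{equation*}
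and likewise with $a$ and $b$ exchanged. In these cases both values are at most $2^{h+2}$. If the blocks are farther apart, one value is at least twice the other. So we always have $\sigma_b\le12t|\sigma_a-\sigma_b|$. Since $\sigma_b+s\le21\sigma_b$ and $252t\le252^t$, this proves \eqref{eqn:scattered}.

For the gaps, put $Q=2^h$. Dirichlet's theorem gives coprime integers $p,q$ with $1\le q\le Q$ and $|q\sqrt2-p|<1/Q$. The bound above forces $q>Q/3$. Modulo $1$, any $q$ consecutive multiples of $\sqrt2$ are obtained by moving the points of a grid with spacing $1/q$ by less than $1/Q$ each. So every point of the circle is at distance less than $1/(2q)+1/Q<5/(2Q)$ from one of them. Hence the values $\sigma_\ell$ with $Q\le\ell<2Q$ cut $[Q,2Q]$ into intervals of length at most $5$. Joining the blocks gives gaps of at most $10$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $u_1,\ldots,u_q$ be random vectors in $\R^d$ whose $qd$ coordinates are independent, centered, and bounded in absolute value by $d^{-1/2}$. With probability at least $4/5$, we have $G^u(A)\le16+24\sqrt{q\,\#A}/d$ for all $A\subseteq[q]$.
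\end{lemma}

\begin{proof}
For $1\le a\le q$, define $t_a>0$ by $t_a^2=\frac{2a}d\big(2d+a\log(e^3q/a)\big)$. For a unit vector $\theta$ and a set $A$ of size $a$, Hoeffding's inequality bounds the probability of $\sum_{i\in A}\ip{u_i}\theta>t_a$ by $\exp(-dt_a^2/(2a))$. Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points, over the at most $(eq/a)^a$ sets of size $a$, and over $a$. The total is at most $\sum_{a\ge1}e^{-2a}<1/5$. Outside this event, $G^u(A)\le4t_a^2/a$. The result follows from $\log(e^3s)\le3\sqrt s$ for $s\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Draw $2q$ independent uniform points from $[-d^{-1/2},d^{-1/2}]^d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so each ball of radius $s$ has probability at most $(2.1s)^d$. Call a point bad if its norm is less than $1/20$, or if it is within $q^{-1/d}/40$ of another point. Each point is bad with probability at most $(2.1/20)^d+2(2.1/40)^d<1/4$.

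By Markov's inequality, with probability at least $1/2$ there are at most $q$ bad points. Fix such an outcome for which the conclusion of Lemma~\ref{lem:random} also holds, and keep $q$ points that are not bad. Since $q\ge d^2$, every non-empty set $A$ of them satisfies $G^u(A)\le(16+24\sqrt2)\sqrt{q\,\#A}/d\le50\sqrt{q\,\#A}/d$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ray}}\label{app:ray}

Let $R>16\sqrt\beta$ be an integer, to be enlarged below, and put $W=R^{2L}$. For $\ell\in[L]$, let $\phi_\ell\in\R^W$ be $R^{-\ell}$ times the indicator of $[R^{2\ell}]$, so that $\ip{\phi_a}{\phi_b}=R^{-|a-b|}$. For $S\subseteq[L]$, let $P_S$ be the orthogonal projection onto the span of $\{\phi_\ell:\ell\in S\}$.

We first compute the effect of adding an index $\ell\notin S$ to $S$. Let $a<\ell<b$ be its nearest neighbors in $S$, and put $p=R^{-2(\ell-a)}$ and $q=R^{-2(b-\ell)}$. If a neighbor does not exist, the corresponding parameter and terms are zero. Taking inner products with the vectors indexed by $S$ verifies that
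\begin{equation*}
P_S\phi_\ell=\frac{(1-q)\sqrt p\,\phi_a+(1-p)\sqrt q\,\phi_b}{1-pq},\qquad|\phi_\ell-P_S\phi_\ell|^2=\frac{(1-p)(1-q)}{1-pq}.
\end{equation*}
For $t\in\R^W$, write $\zeta_\ell=\ip t{\phi_\ell}$, $u=\sqrt p\,\zeta_a$ and $v=\sqrt q\,\zeta_b$. The component of $t$ in the direction of $\phi_\ell-P_S\phi_\ell$ is then
\begin{equation}\label{eqn:psi}
\psi_\ell(S):=\frac{(1-pq)\zeta_\ell-(1-q)u-(1-p)v}{\sqrt{(1-p)(1-q)(1-pq)}},
\end{equation}
and $|P_{S\cup\{\ell\}}t|^2=|P_St|^2+\psi_\ell(S)^2$.

Now we define the ray. The $\lambda_\ell$ are distinct by \eqref{eqn:scattered}. Let $(h_\ell)$ be the Gram--Schmidt orthonormalization of $(\phi_\ell)$, taken in order of decreasing $\lambda_\ell$, and set
\begin{equation*}
t:=\sum_{\ell=1}^L\sqrt{\lambda_\ell}\,h_\ell.
\end{equation*}
With $S_\ell:=\{a:\lambda_a>\lambda_\ell\}$, we have $\psi_\ell(S_\ell)=\sqrt{\lambda_\ell}$ for every $\ell$. We claim that
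\begin{equation}\label{eqn:zeta}
\tfrac12\sqrt{\lambda_\ell}\le\zeta_\ell\le2\sqrt{\lambda_\ell}.
\end{equation}
Argue by induction in order of decreasing $\lambda_\ell$. Solving \eqref{eqn:psi} with $S=S_\ell$ expresses $\zeta_\ell$ as a linear combination of $\sqrt{\lambda_\ell}$, $u$ and $v$. The first coefficient lies in $[1/2,1]$ and the other two lie in $[0,1]$. The induction hypothesis and \eqref{eqn:scattered} give
\begin{equation}\label{eqn:u}
0\le u\le2(\sqrt\beta/R)^{\ell-a}\sqrt{\lambda_\ell}\le\tfrac12\sqrt{\lambda_\ell},
\end{equation}
and similarly for $v$. This proves \eqref{eqn:zeta}. It follows that \eqref{eqn:u} and its analogue for $v$ hold for every $S$.

The vector $t$ equals $\zeta_1/R$ on the first block $[R^2]$. For $\ell\ge2$, it equals $R^{-\ell}(\zeta_\ell-\zeta_{\ell-1}/R)/(1-R^{-2})$ on the $\ell$th block $[R^{2\ell}]\setminus[R^{2\ell-2}]$. By \eqref{eqn:zeta} and \eqref{eqn:scattered}, its value on the $\ell$th block lies between $\frac14R^{-\ell}\sqrt{\lambda_\ell}$ and $4R^{-\ell}\sqrt{\lambda_\ell}$. Since $R>16\sqrt\beta$, these $L$ values are positive and strictly decreasing.

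For a family of disjoint sets, $|t|^2-\sum_BG^t(B)$ is the cost of serving each set from its mean and all remaining points from $0$. Reassigning every point to its nearest center, and then recomputing the means, cannot increase this cost. Afterwards the sets are consecutive runs of blocks, beginning with the first block. If $S$ lists the last block of each run, then $\sum_BG^t(B)=|P_St|^2$. Hence
\begin{equation*}
F(j)=\max_{\#S\le j}|P_St|^2.
\end{equation*}
If $S$ indexes the $j\le L$ largest of the $\lambda_\ell$, then $|P_St|^2$ is their sum by construction. It remains to show that no other $S$ does better.

Adding the elements of $S$ in order of decreasing $\lambda_\ell$ gives
\begin{equation*}
|P_St|^2=\sum_{\ell\in S}\psi_\ell(S\cap S_\ell)^2.
\end{equation*}
By \eqref{eqn:psi}, the ratio $\psi_\ell^2/\lambda_\ell$ is a fixed smooth function of
\begin{equation*}
\big(p,\ q,\ u/\sqrt{\lambda_\ell},\ v/\sqrt{\lambda_\ell},\ \zeta_\ell/\sqrt{\lambda_\ell}\big)\in[0,1/4]^2\times[0,2]^3.
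\end{equation*}
This function is therefore Lipschitz with an absolute constant. Compare its arguments for the sets $S_\ell$ and $S\cap S_\ell$. The pair $(p,u)$ changes only if the left neighbor $a$ of $\ell$ in $S_\ell$ is missing from $S$. In that case, by \eqref{eqn:u}, the old and new values of $p$ and of $u/\sqrt{\lambda_\ell}$ all lie in $[0,2(\sqrt\beta/R)^{\ell-a}]$. The same reasoning applies on the right. So, for an absolute constant $C_0\ge1$,
\begin{align*}
\psi_\ell(S\cap S_\ell)^2&\le\lambda_\ell+C_0\lambda_\ell\sum_{a\in S_\ell\setminus S}(\sqrt\beta/R)^{|a-\ell|}\\
&\le\lambda_\ell+\sum_{a\in S_\ell\setminus S}3^{-|a-\ell|}(\lambda_a-\lambda_\ell).
\end{align*}
The second inequality uses $\lambda_\ell\le\beta^{|a-\ell|}(\lambda_a-\lambda_\ell)$ from \eqref{eqn:scattered}, and it holds once $R\ge3C_0\beta^{3/2}$.

Finally, let $1\le j\le L$, let $\#S\le j$, and let $\theta$ be the $j$th largest of the $\lambda_\ell$. We have $\lambda_a-\lambda_\ell\le(\lambda_a-\theta)_++(\theta-\lambda_\ell)_+$ and $\sum_{i\in\mathbb Z\setminus\{0\}}3^{-|i|}=1$. Summing the last display over $\ell\in S$ therefore gives
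\begin{equation*}
|P_St|^2\le\sum_{\ell\in S}\big(\lambda_\ell+(\theta-\lambda_\ell)_+\big)+\sum_{a\notin S}(\lambda_a-\theta)_+\le j\theta+\sum_{\ell=1}^L(\lambda_\ell-\theta)_+.
\end{equation*}
The right side is the sum of the $j$ largest $\lambda_\ell$. Thus $t$ is a ray with the required steps. \qed

\end{document}
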